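# Vanishing lower design bounds in stochastic bilevel structural optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the topology design of a discrete linear–elastic structure in frictionless contact with rigid obstacles, when the loads, stiffnesses and obstacles are random. Such problems are usually solved with a small positive lower bound $l$ on the element volumes. A theorem of Christiansen, Patriksson and Wynter asserts that this recovers the problem with zero bounds as $l\to0$. The assertion fails for three springs and the squared displacement norm, and we determine the true limit. We allow any probability distribution, assuming square integrability, a uniformly stiff ground structure and a suitably continuous objective. The optimal values then tend to the value of the problem in which equilibria must be Pareto-minimal for the expected element strain energies. Optimal solutions with bounded displacements accumulate only at solutions of that problem.

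We also give quantitative results for Lipschitz objectives. They hold for finitely many scenarios, and for a class of distributions that includes Gaussian loads on a fixed geometry. A change of variables makes the implicit objective locally Lipschitz continuous, also at load-carrying designs with vanished elements. If the limit problem has an optimal design with $d$ mechanisms, and the null spaces of the element matrices are not random, the error in the optimal value is $O(|l|^{1/(d+1)})$. For a truss under one scenario it is $O(|l|^{1/2})$, whatever $d$ is. Both exponents are sharp, the first for every $d\ge1$ with only two scenarios.

## 1 Introduction

We are concerned with distributing a given volume of material over the elements of a truss or a discretized sheet, which may touch rigid obstacles. The problem has two levels. The designer chooses the element volumes, and in each scenario the structure responds by minimizing its potential energy. The cost depends on the volumes and on the displacements.

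The topology changes when a volume becomes zero. The stiffness matrix may then be singular, and the displacements need not be unique. For this reason most algorithms keep every volume above a small positive bound, and one needs to know which problem they solve as the bound tends to zero.

Christiansen, Patriksson and Wynter (2001), referred to below as CPW, formulated the stochastic model with a general objective. Their Proposition 2.11 states that optimal values and designs converge to those of the problem with zero bounds. (We use the numbering of their preprint of March 2000.) In that generality the statement is incorrect. An element whose volume tends to zero ceases to carry force, but it still helps to decide where the unsupported nodes go.

We replace the statement by an exact one and quantify it. After presenting the deterministic problem, a counterexample and earlier work, we turn in Section 2 to the stochastic model. There are three main results.

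- Theorem 2.7 identifies the limit problem for general distributions, under Assumptions 2.1 and 2.2. When the optimal displacements stay bounded, it gives a necessary and sufficient condition for the conclusion of CPW.
- Theorem 2.11 extends the Lipschitz continuity of the implicit objective, which CPW prove for positive bounds, to zero bounds in suitable coordinates. It needs the further Assumption 2.9, which every model with finitely many scenarios and a locally Lipschitz objective satisfies.
- Theorem 2.12 gives rates of convergence under the same assumptions, when the limit problem has an optimal solution.

Section 3 shows that the exponents $1/(d+1)$ and $1/2$ cannot be improved, and that no rate holds for all distributions. We treat globally optimal solutions, and we impose no stress or other behavioural constraints.

### 1.1 The deterministic problem

The structure has $n\ge2$ elements and $m$ degrees of freedom. For a total volume $V>0$, let

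$$\Delta:=\{x\in\mathbb R^n\mid x\ge0,\ 1^Tx=V\},\qquad \mathcal X:=\{x\in\Delta\mid x\le u\},$$

where $u>0$ and $1^Tu\ge V$. The strictly positive designs in these sets form $\Delta_+$ and $\mathcal X_+$. The stiffness matrix is $K(x):=\sum_ix_iK_i$, where the $K_i$ are symmetric and positive semi-definite with a positive definite sum. In a truss each $K_i$ has rank one. The *number of mechanisms* of $x$ is $\dim\ker K(x)$.

Given a load $F$ and $r\ge0$ contact conditions $Cz\le g$, the equilibria of $x$ are the solutions of

$$\underset{Cz\le g}{\text{minimize}}\quad \Pi(x,z):=\tfrac12z^TK(x)z-F^Tz. \tag{1}$$

The design problem is to minimize a cost $f(x,y)$ over $x\in\mathcal X$ with $x\ge l$ and equilibria $y$ of $x$. We write $|\cdot|$ for the Euclidean norm.

EXAMPLE 1.1 (Failure of continuity). Let $V=1$, $u_i=1$, $r=0$, $F=(1,0,1)$ and

$$y^TK(x)y=x_1y_1^2+x_2(y_2-y_1)^2+x_3y_3^2.$$

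Take $f=|y|^2$. This cost is continuous and coercive, and it is the one used in the experiments of CPW.

For $x>0$ the equilibrium is $(1/x_1,1/x_1,1/x_3)$. With small bounds $l_i=\varepsilon$, the optimum has $x_2=\varepsilon$ and $x_1/x_3=2^{1/3}$, and its value is $(1+2^{1/3})^3/(1-\varepsilon)^2>11$.

For $x_2=0$, however, $y_2$ is free. With $l=0$ the unique optimum is $x=(\frac12,0,\frac12)$, $y=(2,0,2)$, with value $8$. Neither the values nor the designs converge to those for $l=0$. □

The gap in the proof of CPW is that their Lemma 2.10 approximates a design, whereas their inequality (11) also needs the chosen equilibrium to be approximated.

We next review earlier work. Achtziger (1998) proves continuity in the lower bounds for the minimax compliance. Petersson (2001) studies the continuity of the design-to-state mappings of trusses. Patriksson and Petersson (2002), for finitely many scenarios, and Evgrafov et al. (2003), for general distributions, prove existence and convergence theorems in the presence of unilateral constraints. These are the results closest to ours. Their model problems are compliance minimization and stress-constrained weight minimization, with the stress constraints relaxed as in Cheng and Guo (1997); see also Evgrafov and Patriksson (2003). In those problems the cost does not depend on which equilibrium displacement is selected. Evgrafov and Patriksson (2005) obtain convergence of optimal and stationary points by relaxing the equilibrium constraint as well. We know of no earlier description of the limit, or of the rate of approach, for general displacement-dependent costs under exact equilibrium.

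Several of our tools come from other fields. Weighted least squares solutions are bounded independently of the weights (Stewart, 1989; Todd, 1990; Forsgren and Sporre, 2001). Lemma 2.4 is a version of this fact with contact, proved by the circuit technique surveyed in Ekbatani et al. (2021). Our layered equilibria are analogues of the layered least squares solutions of Vavasis and Ye (1996).

The approximation of Pareto points by minimizers of positively weighted sums goes back to Arrow et al. (1953), and Che et al. (2020) describe Pareto points by sequential optimization. As the latter paper explains, in general convex problems a limit of such minimizers need not be a Pareto point. We prove that here it always is. Finally, the coordinates of Section 2.2 are the mean scores in the paired comparison model of Zermelo (1929) and Bradley and Terry (1952); see Aldous and Kolesnik (2018). They are an instance of the moment map of toric geometry (Fulton, 1993). Our contribution there is the Lipschitz estimate for the equilibria.

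## 2 The stochastic bilevel model

Let $F$, $K_i$, $C$ and $g$ be measurable functions on a probability space $(\Omega,\mathcal A,P)$, and let $H:=L^2(\Omega;\mathbb R^m)$. We usually suppress the scenario $\omega$, and we discard null sets without comment.

ASSUMPTION 2.1 (Data). *There is a constant $\kappa$ with $\kappa^{-1}I\preceq\sum_iK_i\preceq\kappa I$ almost surely (a.s.). Further, $F\in H$, and some $z\in H$ satisfies $Cz\le g$ a.s.*

Let $\mathcal S(x)$ be the set of $y\in H$ that solve (1) a.s. It is closed and convex. When nonempty, it is the set of minimizers of $E\,\Pi(x,\cdot)$ over the admissible displacements in $H$. For $x>0$, strong convexity shows that $\mathcal S(x)$ has exactly one element $y(x)$, and that $y(x)$ is locally Lipschitz in $x$, both in each scenario and in $H$. We put $\operatorname{gr}\mathcal S:=\{(x,y)\mid x\in\mathcal X,\ y\in\mathcal S(x)\}$.

ASSUMPTION 2.2 (Objective). *The function $J:\operatorname{gr}\mathcal S\to\mathbb R$ is continuous in the norm topology. Moreover, for pairs in $\operatorname{gr}\mathcal S$, we have $J(x,y)\le\liminf J(x^t,y^t)$ whenever $x^t\to x$, $y^t\to y$ a.s., and $\{y^t\}$ is bounded in $H$.*

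For finite $\Omega$ this asks only for continuity, so it covers both the mean and the worst case of a continuous cost. For general $\Omega$ it holds for $J=E\,f(x,y(\omega),\omega)$ if $f$ is measurable in $\omega$, continuous in $(x,y)$, and

$$-\beta^2-\beta|y|\le f\le\beta^2+c|y|^2$$

for a constant $c$ and a non-negative $\beta\in L^2(\Omega)$. Indeed, continuity follows from dominated convergence. The inequality follows from Fatou's lemma, since $|y^t|\to|y|$ weakly in $L^2$.

The problems with zero bounds and with small bounds $l>0$ are

$$v_0:=\inf\{J(x,y)\mid x\in\mathcal X,\ y\in\mathcal S(x)\}, \tag{2}$$

$$v(l):=\min\{J(x,y(x))\mid x\in\mathcal X,\ x\ge l\}. \tag{3}$$

To describe the limit of (3), let $e_i(y):=E[y^TK_iy]$. This is twice the expected strain energy of element $i$ per unit volume, and it makes sense also when the element is absent.

DEFINITION 2.3 (Minimal equilibrium). *An equilibrium $y\in\mathcal S(x)$ is* minimal *if no other $y'\in\mathcal S(x)$ satisfies $e_i(y')\le e_i(y)$ for all $i$. The minimal equilibria form the set $\mathcal M(x)$.*

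Since $\sum_ie_i$ is strictly convex, this is Pareto minimality for $(e_1,\dots,e_n)$. The *limit problem* is

$$v_*:=\inf\{J(x,y)\mid x\in\mathcal X,\ y\in\mathcal M(x)\}. \tag{4}$$

Clearly $v_0\le v_*\le v(l)$.

### 2.1 Properties of the model

In this section we show that (4) is the limit of (3). The first two lemmas concern a fixed scenario.

We use the following result of Rockafellar (1969); see also Ekbatani et al. (2021, Lemma 2.1). A nonzero vector of a subspace $N\subseteq\mathbb R^s$ is *elementary* if its support is minimal. Up to scaling there are finitely many such vectors. Every $\sigma\in N$ is a sum of at most $s$ elementary vectors $\xi$ that *conform* to it, meaning that $\xi_j\sigma_j>0$ whenever $\xi_j\ne0$.

Write each $K_i$ as a sum of terms $\mu_\alpha b_\alpha b_\alpha^T$ with $\mu_\alpha>0$. Let $x_\alpha$ denote the volume of the element to which term $\alpha$ belongs. The vectors $b_\alpha$ span $\mathbb R^m$. With initial strains $a=(a_\alpha)$, the equilibrium conditions are

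$$s_\alpha=\mu_\alpha x_\alpha(b_\alpha^Ty-a_\alpha),\qquad \sum_\alpha s_\alpha b_\alpha+C^T\lambda=F,\qquad 0\le\lambda\perp g-Cy\ge0. \tag{5}$$

For $a=0$ these are the optimality conditions of (1).

LEMMA 2.4 (Stability independent of the design). *There is a constant $\chi$, depending only on the vectors $b_\alpha$ and on $C$, such that the following holds for all $x>0$.*

(a) *If $y$ and $y'$ satisfy* (5) *with the same $x$ and $F$, and with data $(a,g)$ and $(a',g')$, then $|y-y'|\le\chi(|a-a'|+|g-g'|)$.*

(b) *If $F=\sum_\alpha\bar s_\alpha b_\alpha+C^T\bar\lambda$ with $\bar\lambda\ge0$, then*

$$|y(x)|\le\chi\Big(\sum_\alpha\frac{|\bar s_\alpha|}{\mu_\alpha x_\alpha}+|g|\Big).$$

*In particular, if $\bar x$ has an equilibrium, then $y(x)$ is bounded on $\{x>0\mid x\ge\bar x/2\}$.*

Proof: (a) Let $G$ consist of the rows $b_\alpha^T$ and the rows of $C$. Put

$$h:=(a-a',\,g-g'),\qquad \rho:=G(y-y')-h,\qquad \sigma:=(s-s',\,\lambda-\lambda').$$

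Then $G^T\sigma=0$, and $\sigma_j\rho_j\ge0$ for every row $j$. For the rows $\alpha$ this holds because $\sigma_\alpha=\mu_\alpha x_\alpha\rho_\alpha$, and for the contact rows it follows from complementarity.

If $\rho_\alpha\ne0$, then $\sigma_\alpha\ne0$. So some elementary vector $\xi$ of $\ker G^T$ conforms to $\sigma$ and has $\xi_\alpha\ne0$. All products $\xi_j\rho_j$ are non-negative, whence

$$|\xi_\alpha\rho_\alpha|\le\xi^T\rho=-\xi^Th.$$

There are finitely many $\xi$ up to scaling, so $|b_\alpha^T(y-y')|$ is at most a constant times $|h|$, for every $\alpha$. The claim follows because the $b_\alpha$ span $\mathbb R^m$.

(b) Apply (a) with $a=0$, $y'=0$, $g'=0$ and $a'_\alpha=-\bar s_\alpha/(\mu_\alpha x_\alpha)$. For the last statement, use the equilibrium forces of $\bar x$, which vanish where $\bar x_\alpha=0$. □

A *layered design* $\pi$ of *depth* $k\ge0$ is an ordered partition $I_0,\dots,I_k$ of the elements into nonempty layers, together with weights $w_i>0$. The weights of each layer are rescaled to have sum $V$. The underlying design $x(\pi)\in\Delta$ equals $w$ on $I_0$ and vanishes elsewhere. Let $Y_0$ be the solution set of (1) for $x(\pi)$, and put

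$$A_j:=\sum_{i\in I_j}w_iK_i,\qquad Y_j:=\arg\min_{z\in Y_{j-1}}z^TA_jz,\qquad j=1,\dots,k.$$

Suppose that $Y_0\neq\emptyset$. A quadratic function that is bounded below on a nonempty polyhedron attains its minimum (Frank and Wolfe, 1956). If it is convex, its minimizers form a polyhedron on which its gradient and its linear term are constant. Hence each $Y_j$ is a nonempty polyhedron, and

$$F^T(z-z')=0,\qquad K_i(z-z')=0\qquad\text{for } z,z'\in Y_j,\ \ i\in I_0\cup\dots\cup I_j. \tag{6}$$

In particular, $Y_k$ is a single point, which we denote by $y(\pi)$.

A sequence $\{x^t\}\subset\Delta_+$ *tends to* $\pi$ if $x^t_{i'}/x^t_i$ converges to $w_{i'}/w_i$ when $i$ and $i'$ share a layer, and to zero when $i'$ lies in a later layer than $i$. This implies $x^t\to x(\pi)$. A sequence tends to some layered design exactly when all its ratios converge in $[0,\infty]$. Every sequence has a subsequence of this kind.

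LEMMA 2.5 (Convergence to a layered equilibrium). *Let $x^t$ tend to $\pi$. If $Y_0\ne\emptyset$, then $y(x^t)\to y(\pi)$. Otherwise $|y(x^t)|\to\infty$.*

Proof: By the continuity of $\Pi$, every accumulation point of $y^t:=y(x^t)$ lies in $Y_0$. This proves the second claim. If $Y_0\neq\emptyset$, the sequence is bounded by Lemma 2.4(b). Consider a subsequence with limit $\bar y$, and suppose inductively that $\bar y\in Y_{j-1}$.

Let $z\in Y_{j-1}$ and $h:=z-\bar y$. For large $t$, each contact condition active at $y^t$ is active at $\bar y$, so $h$ is a feasible direction at $y^t$. By (6),

$$0\le h^T(K(x^t)y^t-F)=\sum_{i\in I_j\cup\dots\cup I_k}x_i^t\,h^TK_iy^t.$$

Divide by $x_i^t/w_i$ for one $i\in I_j$ and pass to the limit. We obtain $(z-\bar y)^TA_j\bar y\ge0$ for all $z\in Y_{j-1}$, so $\bar y\in Y_j$. Therefore $\bar y=y(\pi)$. □

The layered design does not depend on the scenario. One subsequence therefore serves all scenarios at once, which lets us treat general distributions.

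PROPOSITION 2.6 (Attainable equilibria). *Let Assumption 2.1 hold, and let $x\in\mathcal X$ and $y\in H$. The following are equivalent:*

(i) *$y\in\mathcal M(x)$;*

(ii) *there are $x^t\in\mathcal X_+$ with $x^t\to x$ and $y(x^t)\to y$ in $H$;*

(iii) *there is a layered design $\pi$ with $x=x(\pi)$ and $y=y(\pi)$ a.s.*

Proof: (ii) ⇒ (iii). Pass to a subsequence that tends to a layered design and along which $y(x^t)\to y$ a.s. Then apply Lemma 2.5.

(iii) ⇒ (i). Let $y'\in\mathcal S(x)$ satisfy $e_i(y')\le e_i(y)$ for all $i$. Then $y'\in Y_0$ a.s. If $y'\in Y_{j-1}$ a.s., then $y'^TA_jy'\ge y^TA_jy$ a.s., while the expectations satisfy the reverse inequality. So equality holds, and $y'\in Y_j$ a.s. By induction, $y'=y$.

(i) ⇒ (ii). We first approximate $y$ by minimizers of positively weighted energies, and then show that each such minimizer has property (ii). A diagonal sequence then gives the result.

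Note that $\sum_ie_i$ is the square of an equivalent Hilbert norm on $H$. For $N\ge1$, let $z^N$ minimize

$$\sum_ie_i(z)+N\sum_i\big(e_i(z)-e_i(y)\big)_+^2$$

over $z\in\mathcal S(x)$. Comparison with $z=y$ gives $\sum_ie_i(z^N)\le\sum_ie_i(y)$, and $\limsup_Ne_i(z^N)\le e_i(y)$ for each $i$. By weak lower semicontinuity and the minimality of $y$, every weak accumulation point of $z^N$ is $y$. The norm inequality then gives $z^N\to y$ strongly. By the first-order optimality condition, $z^N$ minimizes $\sum_iw_ie_i$ over $\mathcal S(x)$, where

$$w_i:=1+2N\big(e_i(z^N)-e_i(y)\big)_+>0.$$

Now fix $z:=z^N$. Let $Z:=\{i\mid x_i=0\}$, and define seminorms, with their bilinear forms, by

$$\|\cdot\|_0^2:=\sum_ix_ie_i,\qquad \|\cdot\|_w^2:=\sum_{i\in Z}w_ie_i.$$

For $i\notin Z$, $e_i$ is constant on $\mathcal S(x)$, by (6). Hence $z$ is the unique minimizer of $\|\cdot\|_w$ on $\mathcal S(x)$.

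Put $\theta:=\sum_{i\in Z}w_i/V$. Let $x_i^\delta:=\delta w_i$ for $i\in Z$, and $x_i^\delta:=(1-\theta\delta)x_i$ otherwise. Then $x^\delta\in\mathcal X_+$ for small $\delta>0$. Let $y^\delta:=y(x^\delta)$ and $h:=y^\delta-z$. Adding the variational inequalities of the equilibria $y^\delta$ and $z$ gives

$$(1-\theta\delta)\|h\|_0^2+\delta\langle y^\delta,h\rangle_w\le\theta\delta\langle z,h\rangle_0.$$

For $\theta\delta\le\frac12$, Young's inequality yields

$$\tfrac14\|h\|_0^2+\tfrac\delta2\big(\|y^\delta\|_w^2-\|z\|_w^2\big)\le\theta^2\delta^2\|z\|_0^2.$$

Thus $\|h\|_0\to0$ and $\limsup\|y^\delta\|_w\le\|z\|_w$ as $\delta\to0$. In particular, $y^\delta$ is bounded in $H$, and so $E\,\Pi(x,y^\delta)\le E\,\Pi(x,z)+O(\delta)$.

Every weak accumulation point of $y^\delta$ therefore lies in $\mathcal S(x)$ and minimizes $\|\cdot\|_w$ there, so it equals $z$. The convergence is strong, because $\|\cdot\|_0^2+\|\cdot\|_w^2$ is the square of an equivalent Hilbert norm and its values converge. □

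THEOREM 2.7 (The limit of vanishing lower bounds). *Let Assumptions 2.1 and 2.2 hold.*

(a) *$v(l)\to v_*$ as $l\to0$ with $l>0$.*

(b) *Let $0<l^t\to0$, let $x^t$ solve* (3) *for $l^t$, and suppose that $\{y(x^t)\}$ is bounded in $H$. Then every subsequence has a further subsequence along which $x^t\to x^*$ and $y(x^t)\to y^*$ a.s., where $(x^*,y^*)$ solves* (4)*. In particular,* (4) *has an optimal solution, and the distance from $x^t$ to its set of optimal designs tends to zero.*

(c) *In the situation of* (b)*, $v_*=v_0$ if and only if* (2) *has an optimal solution whose equilibrium is minimal. In that case all the limits $(x^*,y^*)$ solve* (2)*, and otherwise none does.*

*The boundedness in* (b) *holds if $J$ has bounded lower level sets on $\operatorname{gr}\mathcal S$. It also holds if $\Omega$ is finite and $\mathcal S(\bar x)\neq\emptyset$ for every accumulation point $\bar x$ of $\{x^t\}$.*

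Proof: (a) Let $(x,y)$ be feasible in (4), and let $\eta>0$. By Proposition 2.6 and the continuity of $J$, some $x'\in\mathcal X_+$ has $J(x',y(x'))\le J(x,y)+\eta$. This design is feasible in (3) for all small $l$. Since $v(l)\ge v_*$, the claim follows.

(b) Choose a subsequence that tends to a layered design $\pi$. By Fatou's lemma, $\liminf|y(x^t)|^2$ is integrable, and hence finite a.s. Lemma 2.5 shows that $y(x^t)\to y^*:=y(\pi)$ a.s., so $y^*\in H$. With $x^*:=x(\pi)\in\mathcal X$, Proposition 2.6 gives $y^*\in\mathcal M(x^*)$. Assumption 2.2 and (a) give $J(x^*,y^*)\le v_*$.

(c) The feasible set of (4) is contained in that of (2), and the limits in (b) attain $v_*$. This proves the claim.

The first sufficient condition for boundedness applies because $v(l^t)$ is bounded above. The second follows from Lemma 2.4(b) and the compactness of $\mathcal X$. □

REMARK 2.8 (A convex test, and objectives without a gap). Given $y\in\mathcal S(x)$, minimize $\sum_ie_i(y')$ over $y'\in\mathcal S(x)$ subject to $e_i(y')\le e_i(y)$ for all $i$. The unique solution of this convex program is minimal, and it equals $y$ exactly when $y$ is minimal. It follows that $v_*=v_0$ whenever $J(x,\cdot)$ is a nondecreasing function of $(e_1,\dots,e_n)$ on each $\mathcal S(x)$. This includes all objectives that are constant on $\mathcal S(x)$, such as the expected and the worst-case compliance, in agreement with the earlier results for those objectives. □

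### 2.2 Lipschitz continuity and rates of convergence

For quantitative results we need some uniformity across the scenarios. Let $R:=1+|F|+|g|$.

ASSUMPTION 2.9 (Uniformity). *The variable $R$ is square integrable, and there are a finite set $\mathcal B\subset\mathbb R^m$ and a constant $\kappa'$ with the following properties.*

(i) *Almost surely, the rows of $C$ lie in $\mathcal B$, and $K_i=\sum_{b\in\mathcal B}\mu_{i,b}bb^T$ with $\mu_{i,b}\in\{0\}\cup[1/\kappa',\kappa']$.*

(ii) *Either $r=0$, or*

$$E\big[R^2\,\mathbf 1\{\gamma(F)\le tR\}\big]\le\kappa't\qquad\text{for all }t>0.$$

*Here $\gamma(F)$ is the least positive distance from $F$ to the span of a (possibly empty) subset of $\mathcal B$, and $\gamma(0):=\infty$.*

(iii) *On each bounded subset of $\operatorname{gr}\mathcal S$ there is a constant $c$ such that*

$$|J(x,y)-J(x',y')|\le c\,|x-x'|+c\,E\big[(R+|y|+|y'|)\,|y-y'|\big].$$

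Part (i) allows random moduli but only finitely many geometries. Part (ii) says that the load is rarely close to a special subspace without lying in it. For finite $\Omega$, (i) and (ii) are automatic, and (iii) holds for every locally Lipschitz $J$.

Part (ii) also holds if $F$ is Gaussian, possibly degenerate, and $g$ is bounded. To see this, let $L$ be one of the finitely many spans, with $P(F\notin L)>0$. Choose a unit vector $\nu\perp L$ such that $\xi:=\nu^TF$ is not a.s. zero. As $\operatorname{dist}(F,L)\ge|\xi|$, it suffices to show that $E[R^2\mathbf 1\{|\xi|\le tR\}]=O(t)$. If $\xi$ is constant, the expectation is at most $t\,E[R^3]/|\xi|$. Otherwise write $F=\xi F_0+F'$, with $F_0$ constant and $F'$ independent of $\xi$. For small $t$ the event implies $R\le c(1+|F'|)$, and the bounded density of $\xi$ gives the estimate.

The equilibria do not in general extend continuously to the boundary of $\Delta$, so we change variables. For $x\in\Delta_+$ and $i\ne j$, put

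$$q_{ij}(x):=\frac{x_i}{x_i+x_j},\qquad p_i(x):=\sum_{j\ne i}q_{ij}(x),\qquad D(x,x'):=\max_{i\ne j}|q_{ij}(x)-q_{ij}(x')|.$$

Let $\mathcal P$ be the set of vectors $(\sum_{j\ne i}q_{ij})_i$ with $q_{ij}\ge0$ and $q_{ij}+q_{ji}=1$. This polytope is the permutohedron, the convex hull of the permutations of $(0,1,\dots,n-1)$. The next lemma is essentially classical, and we include its short proof.

LEMMA 2.10 (Score coordinates). *The map $x\mapsto p(x)$ is a bijection from $\Delta_+$ onto the relative interior $\operatorname{ri}\mathcal P$, and*

$$|x-x'|_\infty\le nV\,D(x,x'),\qquad D(x,x')\le|p(x)-p(x')|_1. \tag{7}$$

*It extends to a bijection $\pi\mapsto p(\pi)$ from the layered designs onto $\mathcal P$, such that $x^t$ tends to $\pi$ if and only if $p(x^t)\to p(\pi)$.*

Proof: Write $\delta_{ij}:=q_{ij}(x')-q_{ij}(x)$. The first inequality follows from

$$V(x_i'-x_i)=\sum_{j\ne i}(x_i+x_j)(x_i'+x_j')\,\delta_{ij}.$$

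The sign of $\delta_{ij}$ is that of $x_i'/x_i-x_j'/x_j$. Suppose that $\delta_{ij}>0$, and let $I:=\{i'\mid x'_{i'}/x_{i'}\ge x'_i/x_i\}$. Then

$$\delta_{ij}\le\sum_{i'\in I,\ j'\notin I}\delta_{i'j'}=\sum_{i'\in I}\big(p_{i'}(x')-p_{i'}(x)\big).$$

This proves (7) and injectivity.

The points $p\in\operatorname{ri}\mathcal P$ are those represented by some $q$ with all $q_{ij}\in(0,1)$. For such a $q$, each term of

$$\sum_{i<j}\big[\log(e^{\theta_i}+e^{\theta_j})-q_{ij}\theta_i-q_{ji}\theta_j\big]$$

is a coercive function of $\theta_i-\theta_j$. So the sum has a minimizer $\theta$. Its stationarity condition says that $p(x)=p$ for $x_i$ proportional to $e^{\theta_i}$.

Finally, a layered design determines, and is determined by, the limits of the $q_{ij}(x^t)$. By (7), these limits exist exactly when $p(x^t)$ converges, and they are determined by its limit. □

We may thus write $x(p)$ and $y(p)$ for $p\in\mathcal P$. By (7), $x(p)$ is Lipschitz on $\mathcal P$. Let $\mathcal D$ be the set of $p\in\mathcal P$ for which $x(p)$ has an equilibrium in almost every scenario.

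THEOREM 2.11 (Lipschitz continuity with zero lower bounds). *Let Assumptions 2.1, 2.2 and 2.9 hold. Then $\mathcal D$ is relatively open in $\mathcal P$. Each of its points has a neighbourhood on which, for some constant $c$,*

$$|y(p)|\le cR\ \text{ a.s.},\qquad E\big[R\,|y(p)-y(p')|\big]\le c\,|p-p'|. \tag{8}$$

*The limit problem* (4) *is equivalent to minimizing $\varphi(p):=J(x(p),y(p))$ over $\{p\in\mathcal D\mid x(p)\le u\}$, and $\varphi$ is locally Lipschitz on this set. If $\Omega$ is finite and $J$ is continuously differentiable on $\mathbb R^n\times H$, then $\varphi$ is directionally differentiable at each $p\in\mathcal D$, in every direction feasible for $\mathcal P$.*

Proof: The idea is to exhibit $y(x)$ as the exact equilibrium of a nearby design with small initial strains, and then to apply Lemma 2.4(a).

Fix $\bar p\in\mathcal D$ and $\bar x:=x(\bar p)$. Let $U$ be a convex, relatively open neighbourhood of $\bar p$ on which $x(p)\ge\bar x/2$. We decompose the $K_i$ as in Assumption 2.9(i). Only finitely many families $(b_\alpha)$ and matrices $C$ occur. Hence the constants $c$ below can be chosen independently of the scenario and of the points of $U$.

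*Step 1: boundedness.* Almost surely, $F$ lies in the cone generated by the rows of $C$ and the vectors $\pm b_\alpha$ with $\bar x_\alpha>0$. By Carathéodory's theorem it is a non-negative combination of linearly independent generators, whose coefficients are then at most $c|F|$. Lemma 2.4(b) gives $|y(p)|\le cR$ on $U\cap\operatorname{ri}\mathcal P$. By Lemma 2.5, $U\subseteq\mathcal D$ and the bound holds on all of $U$.

*Step 2: the scale at which the load is carried.* Fix a scenario and $x=x(p)$ with $p\in U\cap\operatorname{ri}\mathcal P$. Let $(y,s,\lambda)$ solve (5) with $a=0$. Then $|s_\alpha|\le cx_\alpha R$.

Let $L(\theta)$ be the span of the $b_\alpha$ with $x_\alpha\ge\theta$ and of the rows of $C$ with positive multiplier. Let $\tau$ be the largest of $x_1,\dots,x_n$ for which $F\in L(\tau)$. It exists because $L(\min_ix_i)=\mathbb R^m$.

If $r=0$, then $\tau\ge\min\{\bar x_i/2\mid\bar x_i>0\}$. If $\tau=\max_ix_i$, then $\tau\ge V/n$. In the remaining case, let $\tau'$ be the next larger volume. Then $F\notin L(\tau')$, and the force balance in (5) gives

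$$\gamma(F)\le\operatorname{dist}(F,L(\tau'))\le c\tau R.$$

In all cases, therefore,

$$\frac1\tau\le T(x):=c+\sum_i\frac{\mathbf 1\{\gamma(F)\le cx_iR\}}{x_i}, \tag{9}$$

where the sum is omitted if $r=0$. By Assumption 2.9(ii), $E[R^2T(x)]$ is bounded independently of $x$.

*Step 3: a local estimate.* We claim that, for $x'\in\Delta_+$ sufficiently close to $x$,

$$|y(x')-y|\le cR\,\tau^{-1}D(x,x'). \tag{10}$$

How close $x'$ must be may depend on $x$ and on the scenario.

Call $\alpha$ *weak* if $x_\alpha<\tau$, and *strong* otherwise. Since $F\in L(\tau)$, the vector of weak forces lies in

$$N:=\Big\{(\sigma_\alpha)_{\alpha\text{ weak}}\ \Big|\ \sum_\alpha\sigma_\alpha b_\alpha\in L(\tau)\Big\}.$$

Write this vector as a sum of a bounded number of conforming elementary vectors $\xi$ of $N$. For each $\xi$, let $j(\xi)$ be an element of least volume among those that have a term in the support of $\xi$. Conformity gives $|\xi_\alpha|\le|s_\alpha|$. Only finitely many subspaces $N$ occur, so the nonzero entries of $\xi$ have bounded ratios. Consequently,

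$$|\xi|\le c\,x_{j(\xi)}R. \tag{11}$$

Define new weak forces by

$$\tilde s_\alpha:=\sum_\xi\frac{x'_{j(\xi)}}{x_{j(\xi)}}\,\xi_\alpha.$$

The change from the old weak forces lies in $N$, and by (11) its norm is at most $cR|x'-x|$. Its resultant lies in $L(\tau)$. We can therefore cancel the resultant by changing the strong forces and the positive multipliers by at most $cR|x'-x|$. The new forces $(\tilde s,\tilde\lambda)$ balance $F$. For $x'$ close to $x$, $\tilde\lambda$ is non-negative and has the same support as $\lambda$.

It follows that $y$ satisfies (5) for the design $x'$, with initial strains given by

$$\mu_\alpha a_\alpha=\frac{s_\alpha}{x_\alpha}-\frac{\tilde s_\alpha}{x'_\alpha}.$$

For strong $\alpha$ and $x'\ge x/2$, this gives $|a_\alpha|\le cR|x'-x|/\tau$. For a weak $\alpha$ belonging to element $i$,

$$\mu_\alpha a_\alpha=\sum_\xi\frac{\xi_\alpha}{x_{j(\xi)}}\left(\frac{x_{j(\xi)}}{x_i}-\frac{x'_{j(\xi)}}{x'_i}\right).$$

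In each nonzero term, $j=j(\xi)$ differs from $i$ and satisfies $x_j\le x_i$, so $q_{ji}(x)\le\frac12$. Since $x_j/x_i=q_{ji}/(1-q_{ji})$, the bracket has modulus at most $16D(x,x')$ when $D(x,x')\le\frac14$. By (11), $|a_\alpha|\le cR\,D(x,x')$. Now (10) follows from (7), the inequality $\tau\le V$, and Lemma 2.4(a).

*Step 4: integration.* Let $p,p'\in U\cap\operatorname{ri}\mathcal P$, and put $x^\theta:=x((1-\theta)p+\theta p')$ for $0\le\theta\le1$. This is a Lipschitz path in $\Delta_+$, so $\theta\mapsto y(x^\theta)$ is Lipschitz in each scenario. Bounding its derivative by (7), (9) and (10), we get

$$|y(p)-y(p')|\le cR\,|p-p'|\int_0^1T(x^\theta)\,d\theta.$$

Multiply by $R$ and take expectations. Tonelli's theorem and Step 2 give (8) on $U\cap\operatorname{ri}\mathcal P$. Lemma 2.5 and Fatou's lemma extend it to $U$.

*Step 5: the objective.* By (8), $y(p)\in H$ for $p\in\mathcal D$. The equivalence with (4) follows from Proposition 2.6, and the Lipschitz property from Assumption 2.9(iii).

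For finite $\Omega$, the graph of $p\mapsto(x(p),y(p))$ over $\operatorname{ri}\mathcal P$ is semialgebraic. By Lemma 2.5 its closure is the graph over $\mathcal D$, which is therefore semialgebraic too. The difference quotients along a feasible direction are then bounded semialgebraic functions of one variable, so they converge. The chain rule completes the proof. □

THEOREM 2.12 (Rates of convergence). *Let Assumptions 2.1, 2.2 and 2.9 hold, and let $(x^*,y^*)$ solve* (4)*. There is a constant $c$ such that, for all small $l>0$,*

$$0\le v(l)-v_*\le c\,|l|^{1/k},$$

*where one may take*

(a) *$k=\max\{1,n_0\}$, where $n_0$ is the number of zero entries of $x^*$;*

(b) *$k=d+1$, if the spaces $\ker K_i$ do not depend on the scenario and $x^*$ has $d$ mechanisms;*

(c) *$k=2$, if there is one scenario and every $K_i$ has rank one.*

Proof: By Proposition 2.6, $(x^*,y^*)=(x(\pi),y(\pi))$ for a layered design $\pi$. Suppose that its depth $k_0$ is at most $k$. Put

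$$x_i^\delta:=\delta^jw_i\quad(i\in I_j,\ j\ge1),\qquad x_i^\delta:=\Big(1-\sum_{j=1}^{k_0}\delta^j\Big)w_i\quad(i\in I_0).$$

For small $\delta>0$ we have $x^\delta\in\mathcal X_+$ and $|p(x^\delta)-p(\pi)|=O(\delta)$. By Theorem 2.11, $J(x^\delta,y(x^\delta))\le v_*+O(\delta)$. Moreover, $x^\delta\ge l$ if $\delta$ is a sufficiently large constant times $|l|^{1/k}$. It remains to show that $\pi$ can be chosen with depth at most $k$. In case (a) this is immediate.

(b) Suppose that $1\le j<k_0$ and that $A_j$ vanishes on the common null space of the elements in $I_0,\dots,I_{j-1}$. This condition does not depend on the scenario. By (6), $z^TA_jz$ is constant on $Y_{j-1}$, so merging $I_j$ with $I_{j+1}$ leaves $y(\pi)$ unchanged. When no such merger remains, each of the layers $1,\dots,k_0-1$ lowers the dimension of the common null space. That dimension starts at $d$, so $k_0\le d+1$.

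(c) Write $K_i=b_ib_i^T$. By Proposition 2.6 there is a positive design $x$ whose equilibrium $y$ is so close to $y^*$ that the following holds. Each contact condition active at $y$ is active at $y^*$, and $b_i^Ty$ has the sign of $b_i^Ty^*$ whenever the latter is nonzero.

We define a new layered design, keeping $I_0$ and its weights. Let $I_1$ consist of the other elements with $b_i^Ty^*=0$, with equal weights. Let $I_2$ consist of the remaining elements, with weights proportional to

$$x_i\,\frac{b_i^Ty}{b_i^Ty^*}>0.$$

Since $A_1y^*=0$, we have $y^*\in Y_1$. For $z\in Y_1$, the vector $h:=z-y^*$ is a feasible direction at $y$. By (6),

$$0\le h^T(K(x)y-F)=\sum_{i\in I_2}x_i(b_i^Ty)(b_i^Th).$$

The right-hand side is a positive multiple of $h^TA_2y^*$. Hence $y^*\in Y_2$. Dropping any empty layer, we obtain a representation of depth at most two. □

## 3 Examples

We now examine the sharpness of Theorem 2.12. All the structures are networks of springs whose nodes move along a line, with stiffnesses equal to their volumes. The objective is $J=E\,f$, where $f$ is quadratic and strongly convex in $y$. We write $v(\varepsilon)$ for the value of (3) with $l_i=\varepsilon$.

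### 3.1 One scenario

Take two nodes with displacements $y_1,y_2$, a unit load on the first, $V=1$, $u_i=1$, and

$$y^TK(x)y=x_1y_1^2+x_2y_2^2+x_3(y_1-y_2)^2,\qquad f=y_1^2+(y_2+1)^2.$$

Put $W:=x_2+x_3$. For a design with all volumes at least $\varepsilon$,

$$y_1=\frac1{1-W+x_2x_3/W}\ge1+\tfrac34W,\qquad y_2=\frac{x_3y_1}W\ge\frac\varepsilon W.$$

So $f\ge2+\frac32W+2\varepsilon/W\ge2+2\sqrt{3\varepsilon}$. The layers $\{1\},\{2\},\{3\}$ give $y=(1,0)$ and $f=2$. By Theorem 2.7(a), $v_*=2$. Thus the exponent $\frac12$ in Theorem 2.12(c) is sharp.

### 3.2 Two scenarios

A second load case suffices to force $d+1$ separate scales among the vanishing elements.

PROPOSITION 3.1 (Sharpness for every number of mechanisms). *For each $d\ge1$ there is a spring network without contact, with two equally likely loads and a cost $f$ that is affine in $x$ and strongly convex and quadratic in $y$, such that* (4) *has an optimal design with $d$ mechanisms and*

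$$v(\varepsilon)-v_*\ge\tfrac1{18}\,\varepsilon^{1/(d+1)}\qquad\text{for all small }\varepsilon>0.$$

Proof: We first describe the structure. There are two loaded nodes, with displacement vector $a\in\mathbb R^2$, and $d$ unloaded nodes, with displacements $z_1,\dots,z_d$. In scenario $\ell\in\{1,2\}$ a unit force acts on loaded node $\ell$. By *anchor $j$* we mean the first loaded node if $j$ is odd, and the second if $j$ is even. Let $\nu_j\in\mathbb R^2$ be the corresponding coordinate vector. The springs are the following.

- Two *main* springs join the loaded nodes to the ground.
- *Chain* springs, with volumes $h_0,\dots,h_d$, join in succession the ground, the unloaded nodes $1,\dots,d$, and anchor $d+1$.
- A *side* spring, with volume $s_j$, joins unloaded node $j$ to anchor $j$, for $j=1,\dots,d$.

Let $V=2$ and $u_i=1$, and let $W$ be the total volume of the chain and side springs.

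For a positive design we have $z_j=\zeta_j^Ta$, where $\zeta=(\zeta_1,\dots,\zeta_d)\in\mathbb R^{2d}$ depends only on the design. With $\zeta_0:=0$ and $\zeta_{d+1}:=\nu_{d+1}$, the force balance at node $j$ is

$$h_{j-1}(\zeta_j-\zeta_{j-1})=h_j(\zeta_{j+1}-\zeta_j)+s_j(\nu_j-\zeta_j).$$

Hence, whenever the denominator is nonzero,

$$\frac{h_j}{h_{j-1}}=\psi_j(\zeta):=\frac{\det(\zeta_j-\zeta_{j-1},\ \nu_j-\zeta_j)}{\det(\zeta_{j+1}-\zeta_j,\ \nu_j-\zeta_j)}.$$

Next we construct the cost. Define $\zeta_0^*:=0$ and $\zeta_j^*:=(\zeta_{j-1}^*+\nu_j)/2$ for $j=1,\dots,d$. At $\zeta^*$ every numerator vanishes. The coordinates of $\zeta_j^*$ have sum $1-2^{-j}$, so the denominator is a positive multiple of

$$\det(\nu_{j+1}-\zeta_j^*,\ \nu_j-\zeta_j^*)=\pm2^{-j}.$$

Thus $\Psi:=\sum_j\psi_j$ is smooth on a closed ball around $\zeta^*$, and $\Psi(\zeta^*)=0$. For large $M$, the function

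$$Q(\zeta):=\nabla\Psi(\zeta^*)^T(\zeta-\zeta^*)+M|\zeta-\zeta^*|^2$$

is at least $\Psi$ on the ball and at least $1$ outside it. Every positive design therefore satisfies

$$Q(\zeta)\ge\min\Big\{1,\ \sum_{j=1}^d\frac{h_j}{h_{j-1}}\Big\}. \tag{12}$$

Put $\eta:=\zeta^*-\nabla\Psi(\zeta^*)/(2M)$ and $N:=2+M|\zeta^*-\eta|^2$, so that $2+M|\zeta-\eta|^2=N+Q(\zeta)$. The cost is

$$f:=(N+1)W+|a|^2+M\sum_{j=1}^d(z_j-\eta_j^Ta)^2.$$

We now bound $J$ from below for positive designs. Let $\Lambda\succ0$ be the $2\times2$ stiffness matrix obtained by minimizing the energy over $z$. Testing with $z=0$ gives $\Lambda\preceq(1+W)I$. In the two scenarios, $a$ runs through the columns of $\Lambda^{-1}$. Put

$$\Gamma:=I+M\sum_j(\zeta_j-\eta_j)(\zeta_j-\eta_j)^T.$$

Since $(1+W)^{-2}\ge\max\{1-2W,\frac19\}$ and $Q(\zeta)\ge0$, we get

$$2J=2(N+1)W+\operatorname{tr}(\Gamma\Lambda^{-2})\ge2(N+1)W+\frac{N+Q(\zeta)}{(1+W)^2}\ge N+2W+\tfrac19Q(\zeta).$$

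The $d+1$ numbers $h_0,\ h_1/h_0,\dots,\ h_d/h_{d-1}$ have product $h_d\ge\varepsilon$, so one of them is at least $\varepsilon^{1/(d+1)}$. Using $W\ge h_0$ and (12), we obtain

$$2v(\varepsilon)\ge N+\tfrac19\,\varepsilon^{1/(d+1)}.$$

Finally, consider the layered design whose layer $0$ consists of the main springs, with unit weights. For $j=1,\dots,d$, layer $j$ consists of chain spring $j-1$ and side spring $j$, with equal weights. Layer $d+1$ is the last chain spring. Then $W=0$, $a$ equals the load vector, and $z_j=(\zeta_j^*)^Ta$, so $2J=N$. By Theorem 2.7(a), $v_*=N/2$ and this design is optimal. Its mechanisms are the motions of the $d$ unloaded nodes. □

### 3.3 A general distribution

Assumption 2.9(ii) cannot be omitted, even when $v_*=v_0$. Take $K(x)=\operatorname{diag}(x_1,x_2)$, $V=1$, $u_i=1$, the contact condition $y_2\le1$, and $F=(1,\xi)$ for a random variable $\xi\in(0,1]$. Let $f=y_1^2+(y_2-1)^2$.

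The design $(1,0)$ has the unique equilibrium $(1,1)$, and $v_*=v_0=1$. For a positive design, $y_2=\min\{1,\xi/x_2\}$. Hence

$$v(\varepsilon)-v_*\ge\tfrac14\,P(\xi\le\varepsilon/2).$$

By the choice of the distribution of $\xi$, the right-hand side can be made to tend to zero arbitrarily slowly. The convergence in Theorem 2.7(a) therefore has no general rate.
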